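\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{url,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}

\begin{document}

\title{Limits of Shannon-type converses for 2-receiver discrete memoryless broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study converses for the broadcast channel that use Fano's inequality, Shannon's inequalities and true facts about one channel use, with sets of messages and channel symbols as auxiliaries. If one conditions only on messages and on at most one of the two outputs at each time, the best bound so provable is exactly the UVW bound, for every channel. In particular, the equality constraints in Nair's 2008 bound remove no rate triple. If one also allows input symbols, any finite number of auxiliary receivers and blocks of any fixed length, the method still does not reach the capacity region. It overestimates the sum capacity of certain channels with binary input and binary outputs.
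\end{abstract}

\section{Introduction}

Several outer bounds for the broadcast channel \cite{mar79,nae07,lik07,lks08} come from Fano's inequality and the Csisz\'ar sum lemma \cite{czk78}. Nair \cite{nai08} went further by keeping the equalities that these tools produce. He later showed that the bound of \cite{lks08} equals a simpler one, the UVW bound \cite{nai11}; that argument does not treat the equalities. The UVW bound is not always tight \cite{ggny14}. Gohari and Nair \cite{gon22} improved on it by applying the same tools to fictitious, or auxiliary, receivers, and further results use two such receivers \cite{gln,gln26}. Marton's inner bound \cite{mar79} is not always tight either, and \cite{hll26}, where this is shown, leaves the binary input case open. The recent characterization of the capacity region in \cite{sas26} uses unbounded alphabets and an equality of distributions, and is of a different kind.

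Each bound in the sequence above was obtained by adding auxiliaries, identities or receivers. In this note we ask where this process ends. Definition~\ref{de:pc} makes the method precise, and we prove three results about it.
\begin{enumerate}
\item The method cannot exclude any point of an explicit region, which has the form of Marton's region with a smaller binning cost (Theorem~\ref{th:main}).
\item If one conditions only on messages and on at most one of the two outputs at each time, the method yields exactly the UVW bound. The bounds of \cite{nai08} also equal it (Theorem~\ref{th:uvw}).
\item For certain very noisy channels with binary input and outputs, the method misses the sum capacity. The gap is bounded below uniformly over all finite sets of auxiliary receivers, acting on blocks of any fixed length (Theorem~\ref{th:gap}).
\end{enumerate}
When conditioning sets hold at most one output per time and the single-letter terms involve one output each, non-Shannon inequalities do not help either (Lemma~\ref{le:ns}).

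We prove these limits by constructing a set function that obeys every rule of the method but need not come from a code for the channel. This approach is familiar from Yeung's linear programming framework \cite{yeu97} and from Csirmaz's work on secret sharing \cite{csi97}. The new difficulty is that the function must also agree, at every time, with the given noisy channel. The third result needs in addition a converse from outside the method, for which we use wringing \cite{ahl85}.

All alphabets are finite and logarithms are natural. The input is $X$. Receiver $Y$ decodes $(M_0,M_1)$ and receiver $Z$ decodes $(M_0,M_2)$, with vanishing average probability of error.

\section{Two receiver broadcast channel and pseudo-codes}

Extend the channel to $p(y,z,j_1,\dots,j_k|x)$, where $J_1,\dots,J_k$, $k\ge0$, are auxiliary receivers. A {\em pattern} $\sigma$ is a subset of $\{X,Y,Z,J_1,\dots,J_k\}$, and $\sigma_i$ denotes the corresponding symbols at time $i$. The {\em ground set} for blocklength $n$ consists of $M_0,M_1,M_2$ and all the symbols at times $1,\dots,n$.

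Fix a family $\cS$ of patterns that contains $\{Y\}$ and $\{Z\}$ and is closed under taking subsets. A subset of the ground set is {\em admissible} if its pattern at every time is in $\cS$. These are the sets on which one may condition. The classical bounds use
\[ \cS_0=\{\emptyset,\{Y\},\{Z\}\}. \]
If $\cS$ contains all patterns, every set is admissible. For a set function $h$ write $h(B|D)=h(B\cup D)-h(D)$ and $I_h(B;C|D)=h(B|D)-h(B|C\cup D)$.

\begin{definition}\label{de:pc}
A {\em pseudo-code} of rate $(R_0,R_1,R_2)$ is a sequence of functions $h$ on the subsets of the ground set, with $n\to\infty$, that have the following properties.
\begin{itemize}
\item[(P1)] $h(\emptyset)=0$, $h$ is monotone, and $I_h(B;C|D)\ge0$ for all $B,C$ and all admissible $D$.
\item[(P2)] $h$ is additive on the messages, $h(M_j)=nR_j+o(n)$, and $h(M_0,M_1|Y^n)$ and $h(M_0,M_2|Z^n)$ are $o(n)$.
\item[(P3)] $h(X^n|M_0,M_1,M_2)=0$, and $h(\sigma_i|X_i,B)=h(\sigma_i|X_i)$ whenever $B$ has no symbol of time $i$.
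\item[(P4)] For each $i$ there are random variables $A_e$, one for each element $e$ of the ground set other than the symbols of time $i$, and an input $X$, such that $(A_e)_e\to X\to(Y,Z,J_1,\dots,J_k)$ is a Markov chain through the given channel and
\[ h(\sigma_i|D)=H(\sigma|A_D)+o(1). \]
Here $A_D=(A_e)_{e\in D}$. The error is uniform over $i$, all patterns $\sigma$, and all admissible $D$ with no symbol of time $i$.
\end{itemize}
The set of rate triples that have a pseudo-code is denoted by $\cP(\cS)$.
\end{definition}

The entropy functions of a sequence of good codes form a pseudo-code, so $\cP(\cS)$ contains the capacity region. We call a converse {\em Shannon-type} if it uses only (P1)--(P4). Thus $\cP(\cS)$ is the best bound that such a converse can give.

\begin{remark}
The chain rule, the Csisz\'ar sum lemma and all other telescoping identities hold for every set function. Property (P4) lets one name any admissible sets as auxiliaries and use any true fact about the resulting terms $H(\sigma|A_D)$, including facts special to the channel. Its error vanishes after averaging over time. The derivations of the UVW bound and of the broadcast bounds in \cite{gon22} are of this type. The definition does not allow new variables, such as functions of the auxiliaries, to be added to the ground set. It also constrains the joint law of the $A_e$ only through the terms $H(\sigma|A_D)$.
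\end{remark}

The following theorem gives a region that no Shannon-type converse can cut into.

\begin{theorem}\label{th:main}
Let $(U,V,W)\to X\to(Y,Z,J_1,\dots,J_k)$ be a Markov chain, and put
\begin{equation}\label{eq:kappa}
\kappa=\max_{\sigma\in\cS}\ \big[I(U;\sigma|W)+I(V;\sigma|W)-I(X;\sigma|W)\big].
\end{equation}
Then $\cP(\cS)$ contains every nonnegative triple satisfying
\begin{align*}
R_0&\le\min\{I(W;Y),I(W;Z)\},\\
R_1&\le I(U;Y|W),\qquad R_2\le I(V;Z|W),\\
R_1+R_2&\le I(U;Y|W)+I(V;Z|W)-\kappa.
\end{align*}
\end{theorem}

\begin{remark}
If $X$ is a function of $(U,V,W)$, then $\kappa=I(U;V|W)-\min_{\sigma\in\cS}I(U;V|W,\sigma)$. The first term is the cost of binning in Marton's scheme. The second, a form of intrinsic information \cite{maw99}, is the part of that cost which a pseudo-code avoids. Its values at $\sigma=\{Y\}$ and $\sigma=\{Z\}$ are the two sides of the third equality in \cite[Lemma 1]{nai08}.
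\end{remark}

The proof uses five {\em levels},
\[ L=\{\emptyset,\,0,\,01,\,02,\,012\}. \]
We regard them as subsets of $\{0,1,2\}$, so that $L$ is closed under union and intersection. Let $S_\emptyset$ be constant, and put
\[ S_0=W,\quad S_{01}=(W,U),\quad S_{02}=(W,V),\quad S_{012}=(W,U,V,X). \]
If $\ell\subseteq\ell'$, then $S_\ell$ is a function of $S_{\ell'}$. We first record a consequence of the standard secret sharing scheme for a monotone access structure \cite{bel88}.

\begin{lemma}\label{le:share}
Let $\cD$ be a family of subsets of a finite set, closed under taking subsets. Let $\Phi:\cD\to L$ be a random monotone map with $\Phi(\emptyset)=\emptyset$. Then there are random variables $A_e$, conditionally independent of the outputs given $X$, such that for every $D\in\cD$ and every pattern $\sigma$,
\[ H(\sigma|A_D)=\sum_{\ell\in L}\Prob(\Phi(D)=\ell)\,H(\sigma|S_\ell). \]
\end{lemma}

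\begin{IEEEproof}
Draw $\Phi$ independently of everything else. For each nonempty $D\in\cD$, encode $S_{\Phi(D)}$ in a cyclic group and split it into $|D|$ shares, uniformly distributed subject to having this sum. Use fresh randomness for each $D$, and give one share to each element of $D$. Let $A_e$ consist of $\Phi$ and all the shares given to $e$.

For nonempty $D$, the variable $A_D$ determines $\Phi$ and $S_{\Phi(D)}$. It holds complete sets of shares only for sets $D'\subseteq D$, and their secrets are functions of $(\Phi,S_{\Phi(D)})$ by monotonicity. Its other shares are uniform and independent of everything else. Hence $H(\sigma|A_D)=H(\sigma|\Phi,S_{\Phi(D)})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $t=(t_0,\dots,t_4)$ have independent entries, uniform on $(0,\sqrt n)$. Put $r_j=nR_j+t_j$ for $j=0,1,2$, and
\[ \gamma_{01}=n\big(I(U;Y|W)-R_1\big)+t_3,\qquad \gamma_{02}=n\big(I(V;Z|W)-R_2\big)+t_4. \]
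Set $\gamma_\ell=0$ for the other three levels. All these numbers are nonnegative, and $\gamma_{01}+\gamma_{02}\ge n\kappa$.

For a set $B$, let $a(B)$ be the set of indices of its messages and let $B[i]$ be its pattern at time $i$. Define
\begin{align}
g(B,\ell)&=\sum_{j\in a(B)\cup\ell}r_j+\gamma_\ell+\sum_{i=1}^nH(B[i]\,|\,S_\ell),\label{eq:g}\\
h_t(B)&=\min_{\ell\in L}g(B,\ell),\qquad h(B)=\E\, h_t(B).\nonumber
\end{align}
One may think of $g(B,\ell)$ as the cost of describing $B$ by first naming the codeword at level $\ell$ of a Marton code.

{\em Property (P1).} We claim that if $D\subseteq B\cap C$ is admissible, then for all $\ell,\ell'\in L$,
\begin{equation}\label{eq:sub}
g(B\cup C,\ell\cup\ell')+g(D,\ell\cap\ell')\le g(B,\ell)+g(C,\ell').
\end{equation}
Each $r_j$ occurs on the right at least as often as on the left. Fix $i$ and put $\tau=D[i]$. Since
\[ H(B[i]\cup C[i]\,|\,\tau,S_{\ell\cup\ell'})\le H(B[i]\,|\,\tau,S_\ell)+H(C[i]\,|\,\tau,S_{\ell'}), \]
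the terms of time $i$ on the left of \eqref{eq:sub} exceed those on the right by at most
\[ H(\tau|S_{\ell\cup\ell'})+H(\tau|S_{\ell\cap\ell'})-H(\tau|S_\ell)-H(\tau|S_{\ell'}). \]
If $\ell$ and $\ell'$ are comparable, this is zero and the $\gamma$ terms cancel. Otherwise $\{\ell,\ell'\}=\{01,02\}$, and the expression equals
\[ I(U;\tau|W)+I(V;\tau|W)-I(X;\tau|W)\le\kappa. \]
The total excess is then at most $n\kappa$, which is covered by $\gamma_{01}+\gamma_{02}$ on the right. This proves \eqref{eq:sub}.

Choosing $\ell$ and $\ell'$ to be minimizers gives $h_t(B\cup C)+h_t(D)\le h_t(B)+h_t(C)$. Also $h_t(\emptyset)=0$, and $h_t$ is monotone because each $g(\cdot,\ell)$ is. Averaging over $t$ gives (P1).

{\em Properties (P2) and (P3).} On a set of messages the minimum is attained at $\ell=\emptyset$ and is the sum of their $r_j$. The definitions and the bound $R_0\le I(W;Y)$ give
\[ g(Y^n,0)\le g(Y^n,\emptyset)+\sqrt n,\qquad g(Y^n,01)\le g(Y^n,0)+2\sqrt n. \]
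By \eqref{eq:sub} with $B=C=D=Y^n$, the second inequality implies $g(Y^n,012)\le g(Y^n,02)+2\sqrt n$. So one of the levels $01$ and $012$ is within $3\sqrt n$ of the minimum for $Y^n$. At these levels, adding $M_0$ and $M_1$ costs nothing. Hence $h(M_0,M_1|Y^n)\le3\sqrt n$. The argument for $Z^n$ is symmetric.

Level $012$ shows that $h(X^n|M_0,M_1,M_2)=0$. If the pattern of a set at time $i$ is $\{X\}$, adding $\sigma_i$ increases $g$ by $H(\sigma|X)$ at every level. This gives the rest of (P3).

{\em Property (P4).} Let $D$ be admissible and $B\supseteq D$. If $\ell$ minimizes $g(D,\cdot)$ and $\ell'$ minimizes $g(B,\cdot)$, then \eqref{eq:sub} with $C=D$ shows that
\begin{equation}\label{eq:mon}
\ell\cup\ell'\ \text{ minimizes }\ g(B,\cdot).
\end{equation}
This is the usual monotonicity of minimizers of a submodular function \cite{top78}. It follows that $g(D,\cdot)$ has a largest minimizer $\Phi(D)$, and that $\Phi$ is monotone on admissible sets. Also $\Phi(\emptyset)=\emptyset$, since $r_0>0$.

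Fix $i$, and apply Lemma~\ref{le:share} to this random map on the admissible sets with no symbol of time $i$. Take such a set $D$ and any pattern $\sigma$, and write $\ell=\Phi(D)$. Let $\Lambda=H(X,Y,Z,J_1,\dots,J_k)$. Both $h_t(\sigma_i|D)$ and $H(\sigma|S_\ell)$ lie in $[0,\Lambda]$, and they are equal if $\ell$ also minimizes $g(D\cup\sigma_i,\cdot)$. If it does not, then by \eqref{eq:mon} some $\ell'\supsetneq\ell$ does. In that case
\begin{equation}\label{eq:tie}
0<g(D,\ell')-g(D,\ell)\le\Lambda.
\end{equation}

There are nine pairs $\ell\subsetneq\ell'$. For a fixed pair, the difference in \eqref{eq:tie} is a constant plus a combination of the $t_j$ with coefficients in $\{0,\pm1\}$. If all coefficients vanish, the $r$ and $\gamma$ terms cancel, the difference is at most zero, and \eqref{eq:tie} is impossible. Otherwise \eqref{eq:tie} has probability at most $\Lambda/\sqrt n$. Therefore
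\[ \big|h(\sigma_i|D)-H(\sigma|A_D)\big|\le9\Lambda^2/\sqrt n. \]
\end{IEEEproof}

For a fixed number of auxiliaries, the error in (P4) can be removed in the limit. This matters for bounds that impose exact equalities.

\begin{lemma}\label{le:limit}
Let $h$ be the pseudo-code just constructed, and fix $m$. For each $n$ choose, in any random way, a time $Q$ and sets $D_1,\dots,D_m$ with no symbol of time $Q$. Let $\cD$ be the family of $\alpha\subseteq\{1,\dots,m\}$ for which $D_\alpha=\bigcup_{a\in\alpha}D_a$ is always admissible. Then there are random variables $A_1,\dots,A_m$, conditionally independent of the outputs given $X$, such that along a subsequence
\[ \E\,h(\sigma_Q|D_\alpha)\to H(\sigma|A_\alpha)\qquad\text{for all $\sigma$ and all $\alpha\in\cD$.} \]
\end{lemma}

\begin{IEEEproof}
Take $t$ independent of these choices. The random monotone map $\alpha\mapsto\Phi(D_\alpha)$ takes values in a finite set that does not depend on $n$. Its law therefore converges along a subsequence. Apply Lemma~\ref{le:share} to the limit law, and use the last estimate in the preceding proof.
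\end{IEEEproof}

We next show that when receivers are used one at a time, no valid information inequality is stronger than Shannon's for our purpose.

\begin{lemma}\label{le:ns}
Suppose that every nonempty pattern in $\cS$ is a single output. Then the pseudo-code of Theorem~\ref{th:main} agrees on admissible sets with a function $\tilde h$ that satisfies (P2) and (P3) and, for each $n$, is a limit of entropy functions of random variables indexed by the ground set. Moreover $\tilde h(J_i|X_i)=H(J|X)$ for every output $J$.
\end{lemma}

\begin{IEEEproof}
Limits of entropy functions form a closed convex cone \cite{zhy97}. It contains the rank functions of subspaces over finite fields, and it contains the conditional entropy function $\nu(B)=\sum_iH(B[i]\,|\,X)$. We fix $t$ and represent $h_t-\nu$ on admissible sets by ranks.

For an output $J$ with $\{J\}\in\cS$, put
\[ w=I(W;J),\quad u=I(U;J|W),\quad v=I(V;J|W),\quad x=I(X;J|W),\quad b=(u+v-x)^+. \]
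The five numbers
\begin{equation}\label{eq:five}
w,\qquad b,\qquad u-b,\qquad v-b,\qquad x-u-v+b
\end{equation}
are nonnegative, and $nb\le\gamma_{01}+\gamma_{02}$. On admissible sets, $h_t-\nu$ is a continuous and homogeneous function of these numbers and of the $r_j$ and $\gamma_\ell$. By rational approximation (rounding the $\gamma_\ell$ up and each $b$ down) and scaling, we may assume that all are integers.

Let $F=F_0\oplus F_1\oplus F_2$ with $\dim F_j=r_j$. Choose $G_1\subseteq F_2$ of dimension $\min(\gamma_{01},r_2)$ and $G_2\subseteq F_1$ of dimension $\min(\gamma_{02},r_1)$. Consider the subspaces
\[ F_0,\quad F_*=F_0+G_1+G_2,\quad F_U=F_0+F_1+G_1,\quad F_V=F_0+F_2+G_2,\quad F. \]
Represent $M_j$ by $F_j$. Represent $J_i$ by the span of generic vectors from these five subspaces, in the respective numbers \eqref{eq:five}. Outputs that do not occur in $\cS$ get the zero subspace. Represent $X_i$ by the span of all the vectors of time $i$.

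We use Rado's theorem in the form given in \cite{lov77}: generic vectors $f_s\in P_s$ and a fixed subspace $F'$ span a space of dimension
\[ \min_I\Big[\dim\Big(F'+\sum_{s\in I}P_s\Big)+\#\{s\notin I\}\Big]. \]
Over a large field this holds simultaneously in the finitely many cases we need. Let $B$ be admissible, and let $F'$ be the span of its messages. Then the rank of $B$ is the least of six terms, one for each of $P=0,F_0,F_*,F_U,F_V,F$. The term for $P$ is $\dim(F'+P)$ plus, for each output symbol in $B$, respectively
\[ w+x,\qquad x,\qquad x-b,\qquad x-u,\qquad x-v,\qquad 0. \]

The terms for $0$, $F_0$ and $F$ equal $g(B,\ell)-\nu(B)$ at $\ell=\emptyset$, $0$ and $012$. The term for $F_U$ equals the one at $\ell=01$ unless $M_2\in B$ or $\gamma_{01}\ge r_2$, and in those cases both are at least the term for $F$. The same holds for $F_V$ and $\ell=02$.

It remains to see that $F_*$ is redundant. If $M_1\in B$ or $\gamma_{02}\ge r_1$, then $F'+F_*=F'+F_U$, and the term for $F_U$ is no larger. The case $M_2\in B$ or $\gamma_{01}\ge r_2$ is symmetric. In the remaining case $\dim(F'+F_*)=r_0+\gamma_{01}+\gamma_{02}$. The values of $b$ sum to at most $\gamma_{01}+\gamma_{02}$, so the term for $F_0$ is no larger.

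Thus the rank of $B$ is $h_t(B)-\nu(B)$. Undo the scaling, pass to a limit, add $\nu$ and average over $t$ to obtain $\tilde h$. Property (P2) involves only admissible sets. The other assertions follow from the choice of the subspace for $X_i$.
\end{IEEEproof}

\begin{remark}
In the setting of Lemma~\ref{le:ns}, a converse may apply any valid unconditional information inequality to any subsets of the ground set. If its single-letter terms are of the forms $H(J|A_D)$ and $H(J|X)$, with $\{J\}\in\cS$ and $D$ admissible, it still cannot exclude a point of Theorem~\ref{th:main}.
\end{remark}

\section{Two receiver broadcast channel without auxiliary receivers}

We compare $\cP(\cS_0)$ with two existing bounds. In both, the auxiliaries are conditionally independent of $(Y,Z)$ given $X$.

\begin{bound}[UVW bound \cite{nai11}]\label{bd:uvw}
With $\omega=\min\{I(W;Y),I(W;Z)\}$, take the union over $p(u,v,w,x)$ of the nonnegative triples satisfying
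\begin{align*}
R_0&\le\omega,\\
R_0+R_1&\le\omega+I(U;Y|W),\\
R_0+R_2&\le\omega+I(V;Z|W),\\
R_0+R_1+R_2&\le\omega+I(U;Y|W)+I(X;Z|U,W),\\
R_0+R_1+R_2&\le\omega+I(V;Z|W)+I(X;Y|V,W).
\end{align*}
\end{bound}

By \cite{nai11}, bounded alphabets suffice, so this region is closed, and its section at $R_0=0$ is the UV bound of \cite{nae07}.

\begin{bound}[Nair \cite{nai08}]\label{bd:nair}
Take the union of the nonnegative triples with
\[ R_0\le I(T;Y|W_1),\qquad R_1\le I(U;Y|W_1),\qquad R_2\le I(V;Z|W_2) \]
over all $p(t)p(u)p(v)p(w_1,w_2,x|t,u,v)$ that meet the following conditions.
\begin{itemize}
\item[(a)] $I(T;Y|W_1)=I(T;Z|W_2)$. Each of these two terms, and each of $I(U;Y|W_1)$ and $I(V;Z|W_2)$, is unchanged by further conditioning on one or both of the other two variables among $T,U,V$.
\item[(b)] $I(B_1;B_2|A,W_1,W_2,Y)=I(B_1;B_2|A,W_1,W_2,Z)$ for all $A\subseteq\{T,U,V\}$, $B_1\subseteq\{T,U\}$ and $B_2\subseteq\{T,V\}$.
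\item[(c)] $I(W_2;Y|A,W_1)=I(W_1;Z|A,W_2)$ for all $A\subseteq\{T,U,V\}$.
\end{itemize}
The private message bound of \cite{nai08} is the case of constant $T$.
\end{bound}

\begin{theorem}\label{th:uvw}
For every broadcast channel, $\cP(\cS_0)$, Bound~\ref{bd:uvw} and Bound~\ref{bd:nair} are the same region. Bound~\ref{bd:nair} with constant $T$ is the UV bound.
\end{theorem}

\begin{IEEEproof}
{\em Both regions lie in Bound~\ref{bd:uvw}.} This is the classical argument. Given a pseudo-code and $a\subseteq\{0,1,2\}$, put
\[ y(a)=\frac1n\sum_iI_h(M_a,Y^{i-1},Z_{i+1}^n;Y_i), \]
and define $z(a)$ in the same way with $Z_i$ in place of $Y_i$. The chain rule and the Csisz\'ar sum lemma give
\[ y(a)=d_Y+\tfrac1nI_h(M_a;Y^n)+s(a),\qquad z(a)=d_Z+\tfrac1nI_h(M_a;Z^n)+s(a). \]
Here $d_Y$, $d_Z$ and $s(a)$ are the averages over $i$ of $I_h(Y^{i-1};Y_i)$, $I_h(Z_{i+1}^n;Z_i)$ and $I_h(Z_{i+1}^n;Y_i|M_a,Y^{i-1})$. All three are nonnegative. By (P1) and (P2), up to $o(1)$,
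\begin{equation}\label{eq:three}
\begin{aligned}
\min\{y(0),z(0)\}&\ge R_0+s(0),\\
y(01)-y(0)&\ge R_1+s(01)-s(0),\\
z(012)-z(01)&\ge R_2-s(01).
\end{aligned}
\end{equation}

Let $Q$ be uniform on $\{1,\dots,n\}$, and use the variables of (P4) at time $Q$. Let $U$ and $V$ be those attached to $M_1$ and $M_2$. Let $W$ consist of $Q$ and those attached to $M_0,Y^{Q-1},Z_{Q+1}^n$. The left sides of \eqref{eq:three} are at most $\omega$, $I(U;Y|W)$ and $I(X;Z|U,W)$, up to $o(1)$. The partial sums of \eqref{eq:three} and their symmetric versions are therefore the five constraints of Bound~\ref{bd:uvw}, up to $o(1)$. Since that region is closed, it contains $\cP(\cS_0)$.

For Bound~\ref{bd:nair}, take $W=(W_1,W_2)$. For $A\subseteq\{T,U,V\}$ put $y(A)=I(A,W;Y)$, $z(A)=I(A,W;Z)$ and $s(A)=I(W_2;Y|A,W_1)$. Conditions (a) and (c) give \eqref{eq:three} exactly, and the same conclusion follows.

{\em Bound~\ref{bd:uvw} lies in $\cP(\cS_0)$.} Let a triple satisfy Bound~\ref{bd:uvw} with $(U,V,W)$. Choose $\theta\in[0,1]$ with $\theta\omega=R_0$. Let $W'$ equal $W$ with probability $\theta$ and an erasure otherwise, independently of everything else. Put $U'=(U,W)$ and $V'=(V,W)$. For the new variables $\omega'=R_0$, and
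\[ \omega'+I(U';Y|W')=\omega+I(U;Y|W)+(1-\theta)\big(I(W;Y)-\omega\big)\ge\omega+I(U;Y|W). \]
Also $I(X;Z|U',W')=I(X;Z|U,W)$, and the symmetric statements hold. So we may assume that $\omega=R_0$.

The constraints now say that $R_1\le I(U;Y|W)$, that $R_2\le I(V;Z|W)$, and that
\[ R_1+R_2\le I(U;Y|W)+I(V;Z|W)-\big[I(U;\sigma|W)+I(V;\sigma|W)-I(X;\sigma|W)\big] \]
for $\sigma=\{Z\}$ and $\sigma=\{Y\}$. The case $\sigma=\emptyset$ is the sum of the two individual constraints. Hence Theorem~\ref{th:main} applies.

{\em Bound~\ref{bd:uvw} lies in Bound~\ref{bd:nair}.} Apply Lemma~\ref{le:limit} to the pseudo-code just obtained, with $Q$ uniform and the five sets
\[ M_0,\quad M_1,\quad M_2,\quad Y^{Q-1},\quad Z_{Q+1}^n. \]
Call the resulting variables $T,U,V,W_1,W_2$. Each term in (a) is the limit of a normalized block quantity. For example, $I(U;Y|V,W_1)=\lim\frac1nI_h(M_1;Y^n|M_2)$. By (P1) and (P2) each such limit is the rate of the message concerned. This gives (a) and the rate constraints. Condition (c) is the limit of the Csisz\'ar sum lemma.

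In the difference of the two sides of (b), the entropies of the auxiliaries cancel. What remains is a combination of terms $H(Y|\cdot)$ and $H(Z|\cdot)$, so Lemma~\ref{le:limit} applies to it. With $A,B_1,B_2$ read as sets of messages, the corresponding average for $h$ telescopes to
\[ \tfrac1n\big[I_h(B_1;B_2|A,Y^n)-I_h(B_1;B_2|A,Z^n)\big]. \]
This tends to zero by (P1) and (P2), which gives (b).

To make $T,U,V$ independent we use a device from \cite{naw08}. Add an independent uniform key to each of them, modulo its alphabet size, and append all three keys to both $W_1$ and $W_2$. Every term in Bound~\ref{bd:nair} is conditioned on $W_1$ or $W_2$, so none changes.

When $R_0=0$, the same argument with $M_0$ left out of the list gives a constant $T$.
\end{IEEEproof}

The restriction to $\cS_0$ is needed in Theorem~\ref{th:uvw}, even without auxiliary receivers.

\begin{claim}
Let $\cS$ consist of all subsets of $\{X,Y,Z\}$. For some channel, $\cP(\cS)$ is strictly smaller than Bound~\ref{bd:uvw}.
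\end{claim}

\begin{IEEEproof}
Let $\Sigma=\{(0,0),(1,1),(2,3),(3,2)\}\subset\mathbb Z_4^2$. The input is a pair $X=(G,G')$ of elements of $\mathbb Z_4^2$ with $G'-G\in\Sigma$. Receiver $Y$ sees a uniformly chosen coordinate of $G$ together with its index, and $Z$ sees the same for $G'$. With $X$ uniform, $U=G$, $V=G'$ and $W$ constant, Bound~\ref{bd:uvw} contains $(0,\log4,\log4)$.

Suppose this triple has a pseudo-code. By (P1)--(P3), up to $o(n)$,
\[ h(X^n)=2n\log4,\qquad h(X^n|M_1)=n\log4,\qquad \sum_iI_h(M_1,X^{i-1};Y_i)\ge n\log4. \]
Use (P4), with $U$ attached to $M_1$ and with $W$ consisting of a uniform time $Q$ and the variables attached to $X^{Q-1}$. The last inequality forces $H(G|U,W)\to0$. As $H(X|U,W)\to\log4$, we get $H(G'|G,W)\to\log4$, its largest possible value. By symmetry $H(G|G',W)\to\log4$. Since $H(X|W)\to2\log4$, it follows that $I(G;G'|W)\to0$.

By compactness, some input law has $G$ and $G'$ independent, with $H(G)=H(G')=\log4$. Then four translates of $\Sigma$ coincide, so $\Sigma$ is a coset of a subgroup. This is false, since $\Sigma$ contains $(0,0)$ and $(1,1)$ but not $(2,2)$.
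\end{IEEEproof}

\section{Two receiver broadcast channel with auxiliary receivers}

Consider the channel with $X\in\{-1,1\}$, $Y,Z\in\{0,1\}$ and
\begin{equation}\label{eq:ch}
\Prob(Y=1|X=x)=\tfrac13+\delta x,\qquad \Prob(Z=1|X=x)=\tfrac13-\delta x.
\end{equation}
The joint law of the two outputs is arbitrary.

\begin{theorem}\label{th:gap}
There are constants $c,\delta_0>0$ and rates $R^*=\frac98\delta^2+\frac9{32}\delta^3+O(\delta^4)$ such that the following hold for the channel \eqref{eq:ch} whenever $0<\delta<\delta_0$.
\begin{itemize}
\item[(i)] For every $m\ge1$, every finite set of auxiliary receivers for the $m$-fold product channel and every $\cS$, the triple $(0,mR^*,mR^*)$ belongs to the region $\cP(\cS)$ of that product channel.
\item[(ii)] The sum capacity is at most $2R^*-c\delta^3$.
\end{itemize}
\end{theorem}

Write $D(\cdot\|\cdot)$ for binary divergence. Uniformly for $|s|\le1$,
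\begin{equation}\label{eq:d}
d(s):=D\big(\tfrac13+\delta s\,\big\|\,\tfrac13\big)=\tfrac94\delta^2s^2-\tfrac98\delta^3s^3+O(\delta^4).
\end{equation}
For an auxiliary $A$, put $\xi_A=\E[X|A]$ and $\mu=\E X$. Then
\begin{equation}\label{eq:mi}
I(A;Y)=\E\, d(\xi_A)-d(\mu),\qquad I(A;Z)=\E\, d(-\xi_A)-d(-\mu).
\end{equation}
Let $\lambda$ be the law with mass $\frac13$ at $-1$ and mass $\frac23$ at $\frac12$. Its first three moments are $0$, $\frac12$ and $-\frac14$.

\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}(i)]
Let $X$ be uniform and $W$ constant. Let $U,V\in\{0,1\}$ be conditionally independent given $X$, with
\[ \Prob(U=1|X)=\tfrac23\,\mathbf 1\{X=-1\},\qquad \Prob(V=1|X)=\tfrac23\,\mathbf 1\{X=1\}. \]
Both $\xi_U$ and $-\xi_V$ have law $\lambda$. Define $R^*=I(U;Y)=I(V;Z)$. Its expansion follows from \eqref{eq:d} and \eqref{eq:mi}.

We show that every channel from $X$ to an output $J$ satisfies
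\begin{equation}\label{eq:bl}
I(U;J)+I(V;J)\le I(X;J).
\end{equation}
By averaging over $q=\Prob(X=-1|J)$, it is enough to show that
\[ f(q)=D\big(q\,\|\,\tfrac12\big)-D\big(\tfrac23q\,\|\,\tfrac13\big)-D\big(\tfrac23(1-q)\,\|\,\tfrac13\big) \]
is nonnegative. We have $f(\frac12)=f'(\frac12)=0$ and
\[ q(1-q)f''(q)=1-\frac{2(1-q)}{1+2(1-q)}-\frac{2q}{1+2q}. \]
The function $2q/(1+2q)$ is concave and equals $\frac12$ at $q=\frac12$. Hence $f''\ge0$, and \eqref{eq:bl} follows.

Inequality \eqref{eq:bl} is of hypercontractive type, and it tensorizes in the usual way \cite{nai14}. For $m$ independent copies of $(U,V,X)$ and any channel from $X^m$ to $J$,
\begin{align*}
I(U^m;J)+I(V^m;J)&\le\sum_i\big[I(U_i;J,X^{i-1})+I(V_i;J,X^{i-1})\big]\\
&\le\sum_iI(X_i;J,X^{i-1})=I(X^m;J).
\end{align*}
Every pattern is such an output $J$. So $\kappa=0$ in \eqref{eq:kappa} for every $\cS$, and Theorem~\ref{th:main} gives (i).
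\end{IEEEproof}

The events $U=1$ and $V=1$ exclude each other, so $U$ and $V$ are dependent. Inequality \eqref{eq:bl} says that no receiver exposes this dependence. The next proof exposes it by wringing.

\begin{IEEEproof}[Proof of Theorem~\ref{th:gap}(ii)]
The capacity region depends only on the two marginals, so take $Y$ and $Z$ conditionally independent given $X$. It suffices to consider private messages.

Suppose that no such $c$ and $\delta_0$ exist. Then there are a sequence $\delta\to0$ and codes with deterministic encoders and $n\delta^2\to\infty$ such that
\begin{equation}\label{eq:contra}
R_1+R_2\ge\tfrac94\delta^2+\tfrac9{16}\delta^3-o(\delta^3),\qquad H(M_1|Y^n)+H(M_2|Z^n)=o(n\delta^3).
\end{equation}
All limits below are along this sequence. Reorder the positions by an independent uniform permutation $\Pi$. Quantities conditioned on $\Pi$ are then unchanged when positions are relabelled. In particular, all $X_i$ have the same mean $\mu$.

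{\em Step 1: the classical auxiliaries are forced.} Let $Q$ be uniform on $\{1,\dots,n\}$, write $(X,Y,Z)=(X_Q,Y_Q,Z_Q)$, and put
\[ U=(Q,\Pi,M_1,Y^{Q-1},Z_{Q+1}^n),\qquad V=(Q,\Pi,M_2,Y^{Q-1},Z_{Q+1}^n). \]
The sum of the inequalities \eqref{eq:three}, applied to the code, gives
\begin{align*}
R_1+R_2&\le I(U;Y)+I(X;Z|U)+o(\delta^3)\\
&=\tfrac94\delta^2(1-\mu^2)+\tfrac98\delta^3(\mu+\mu^3)-\tfrac94\delta^3\,\E\xi_U^3+o(\delta^3).
\end{align*}
Comparison with \eqref{eq:contra} shows first that $\mu\to0$, and then that $\E\xi_U^3\le-\frac14+o(1)$. Let
\[ \phi(s)=s^3-\tfrac34s+\tfrac14=(s+1)\big(s-\tfrac12\big)^2, \]
which is nonnegative on $[-1,1]$. We obtain $\E\phi(\xi_U)\to0$. Since $\E\xi_U\to0$, the law of $\xi_U$ tends to $\lambda$. By symmetry, so does the law of $-\xi_V$. Hence $I(U;Y)$ and $I(V;Z)$ both equal $\frac98\delta^2+o(\delta^2)$.

{\em Step 2: a few outputs suffice.} Put
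\[ U'=(Q,\Pi,M_1,Y^{Q-1}),\qquad V'=(Q,\Pi,M_2,Z_{Q+1}^n),\qquad \Delta=H(Y)-\tfrac1nH(Y^n|\Pi)\ge0. \]
Fano's inequality and the chain rule give
\[ R_1+R_2\le I(U';Y)+I(V';Z)-\Delta+o(\delta^3). \]
Now $U'$ is a function of $U$, and $V'$ is a function of $V$. By Step 1 and \eqref{eq:contra}, the three nonnegative quantities
\[ \Delta,\qquad I(U;Y)-I(U';Y),\qquad I(V;Z)-I(V';Z) \]
are all $o(\delta^2)$. By \eqref{eq:d} and \eqref{eq:mi}, the second equals $\frac94\delta^2\E(\xi_U-\xi_{U'})^2+O(\delta^3)$, and similarly for the third. Therefore $\E\phi(\xi_{U'})+\E\phi(-\xi_{V'})\to0$.

After relabelling positions, this sum is the average over $0\le l<n$ of the nonnegative numbers
\[ \epsilon_l=\E\,\phi\big(\E[X_{l+1}|\Pi,M_1,Y^l]\big)+\E\,\phi\big(-\E[X_{l+1}|\Pi,M_2,Z^l]\big). \]
So we can choose $l=o(n)$ with $\epsilon_l\to0$. For $j>l$ define
\[ A_j=\mathbf 1\{\E[X_j|\Pi,M_1,Y^l]<0\},\qquad B_j=\mathbf 1\{\E[X_j|\Pi,M_2,Z^l]>0\}. \]
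The law of $(A_j,B_j,X_j)$ does not depend on $j$. As in Step 1, the laws of the first conditional mean and of the negative of the second tend to $\lambda$. Thus
\begin{equation}\label{eq:ab}
\E A_j\to\tfrac13,\qquad \E B_j\to\tfrac13,\qquad \Prob(A_j=1,X_j=1)+\Prob(B_j=1,X_j=-1)\to0.
\end{equation}

{\em Step 3: wringing.} Let $K=(Y^l,Z^l)$. Since the messages are independent,
\[ I(M_1;M_2|K,\Pi)\le I_0:=I(M_1,M_2;K|\Pi)=O(l\delta^2)=o(n\delta^2). \]
Choose a positive integer $N=o(n\delta^2)$ with $I_0/N\to0$. Given $(K,\Pi)$, the $A_j$ are functions of $M_1$ and the $B_j$ are functions of $M_2$. Data processing and the chain rule give
\[ I_0\ge I(A_{l+1}^{l+N};B_{l+1}^{l+N}|K,\Pi)\ge\sum_{j=l+1}^{l+N}I(A_j;B_j|K,\Pi,A_{l+1}^{j-1},B_{l+1}^{j-1}). \]
Fix the $j$ with the smallest summand, and let $K'=(K,\Pi,A_{l+1}^{j-1},B_{l+1}^{j-1})$. Then $j=o(n)$, and
\begin{equation}\label{eq:wring}
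I(A_j;B_j|K')\to0,\qquad I(M_1,M_2;K'|\Pi)\le I_0+2N\log2=o(n\delta^2).
\end{equation}

{\em Step 4: $K'$ says almost nothing about $X_j$.} By symmetry among the positions $j,\dots,n$,
\[ H(Y_j^n|K')\le(n-j+1)H(Y_j|K'). \]
By the definition of $\Delta$,
\[ H(Y_j^n|\Pi)\ge(n-j+1)H(Y)-n\Delta. \]
Given $\Pi$, the chain $K'\to(M_1,M_2)\to Y_j^n$ is Markov. So by \eqref{eq:wring},
\[ (n-j+1)\,I(K';Y_j)\le n\Delta+I(M_1,M_2;K'|\Pi)=o(n\delta^2). \]
By \eqref{eq:d} and \eqref{eq:mi}, the variance of $\E[X_j|K']$ tends to zero. Since $\mu\to0$, we conclude that $\Prob(X_j=1|K')\to\frac12$ in mean square.

{\em Step 5: the contradiction.} Let $a=\E[A_j|K']$ and $b=\E[B_j|K']$. We have
\[ a\le\Prob(X_j=-1|K')+\Prob(A_j=1,X_j=1|K'). \]
By Step 4 and \eqref{eq:ab}, $\E(a-\frac12)^+\to0$, and in the same way $\E(b-\frac12)^+\to0$. Hence $\E[(\frac12-a)(\frac12-b)]\ge-o(1)$, that is,
\[ \E[ab]\ge\tfrac12(\E a+\E b)-\tfrac14-o(1)=\tfrac1{12}-o(1). \]
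On the other hand, \eqref{eq:wring} and Pinsker's inequality give $\E[ab]=\Prob(A_j=B_j=1)+o(1)$. This tends to zero by \eqref{eq:ab}, a contradiction.
\end{IEEEproof}

\begin{remark}
The argument leaves Definition~\ref{de:pc} in Step 3. There it conditions on the new variables $A_j$ and $B_j$, and it goes on to use their joint law. Step 1 also shows that the UV sum rate of \eqref{eq:ch} is at most $2R^*+o(\delta^3)$. So on this channel, Shannon-type converses with auxiliary receivers improve on the UV bound by only $o(\delta^3)$, although that bound exceeds the sum capacity by at least $c\delta^3$.
\end{remark}

\section{Conclusion}

When one conditions on messages and on at most one of the two outputs at each time, Shannon-type converses end exactly at the UVW bound. Further auxiliaries and further equalities add nothing. Auxiliary receivers go beyond that bound on some channels, but within Definition~\ref{de:pc} no finite number of them, at any fixed block length, gives the capacity region of every binary channel. In particular, such arguments cannot prove Marton's inner bound optimal for all binary input channels.

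Two questions are left open. We have not determined $\cP(\cS)$ exactly for general $\cS$. We also do not know whether non-Shannon inequalities can shrink it when several symbols of the same time are conditioned on together.

\end{document}
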